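# On the Capacity Region of Many-User Molecular Communications with Labeled Molecules and Ligand-Receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ transmitters that send differently labeled molecules to one pool of $N$ ligand-receptors, in the memoryless steady-state model of Aminian et al. We show that the whole capacity region is close to a region built from $m$ single-user Poisson channels, coupled only through the mean total concentration. The gap, summed over all users, is $O((\log m)^3\log(m\rho))$, where $\rho-1$ is the largest total concentration in units of the dissociation constant. This holds for every $N$ and for arbitrary peak constraints, average constraints and noise levels. Examples show that a gap of $\frac12\log\rho-1$ can occur. The result implies that feedback and transmitter cooperation gain at most $O((\log m)^3\log(m\rho))$ in total rate. We then compare labeling with giving each user its own molecule type and $N/m$ unblocked receptors. Up to a gap of the same order, labeling achieves every rate tuple of that system in two cases: when the allowed mean concentration per user, noise included, is at most the dissociation constant; and at all signal levels when there is no noise and $N/m$ exceeds an absolute constant. The ordering is reversed for many users with one receptor each, strong signals and no noise.

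## I. Introduction

In molecular communication, a receiver usually learns about a signal through receptors that bind the incoming molecules. The receptors are finite in number and bind at random, so they limit the rate even when propagation is perfect. In [2], a ligand-receptor is described by a Markov chain. In [3], the steady-state response of a bacterial colony is described by a binomial channel, whose capacity for many receptors follows from [4]. A survey is given in [5].

With several transmitters, the molecules compete for the same receptors, and the interference is nonlinear. In [6] and [7], the transmitters attach different labels to one type of molecule. The interference is replaced by its average, and single-user rates are added. In [1], the instantaneous interference is kept, and three scenarios are compared: different labels with the same receptors (DLSR), different molecules with different receptors (DMDR), and the same molecules with the same receptors (SMSR). That work gives inner bounds for two users with binary inputs and no noise. Its computations, for two users and 60 receptors, rank DLSR first at every signal level tested. In [8], interference alignment is developed for molecular channels with separate receivers.

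To our knowledge, the capacity region of labeled access with many users has not been evaluated, and the ranking in [1] has not been proved. The general formula for the multiple-access channel (MAC) is hard to use here. It has $2^m-1$ constraints and involves a nonconvex optimization over independent inputs [9]. For general MACs, evaluating it to high precision is NP-hard [10], and dropping the independence requirement can give an arbitrarily loose bound [11].

The contributions of this paper are the following.

- **Capacity Region:** We approximate the DLSR region, for all parameters, by a region built from single-user Poisson capacities (Theorems 1 and 2). The gap does not depend on the number of receptors. If the concentrations are at most polynomial in $m$, in units of the dissociation constant, the gap is $O(\log^4 m)$ for all users together. Thus averaging the interference is nearly exact, provided that the single-user channel is Poisson and the mean concentrations are optimized. A logarithmic gap is unavoidable (Theorem 3).
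- **Total Capacity and Cooperation:** Independent transmitters reach the cut-set bound within a gap of the same order (Corollary 1). For identical users without noise and a fixed number of receptors per user, we find the limiting capacity per user. It does not depend on the signal level (Corollary 2).
- **Labels versus Types:** We prove the ranking of DLSR over unblocked DMDR for entire regions, up to our gap, when the mean concentration is moderate, and when there is no noise and enough receptors per user. We also give parameters for which the ranking fails (Theorem 4).

Several tools come from earlier work. Multinomial observations with a single encoder are compared with Poisson observations in [12] and [13]. A latent gamma variable is used in [14] to factorize normalized likelihoods. The relation between information and estimation in Poisson channels is from [15], [16]. Conditioning on a coarse statistic is a standard mean-field device; see [17]. The main difficulty here is that independent transmitters cannot hold the total concentration fixed. We handle it by folding their inputs until its fluctuations are harmless. The reduced competition for receptors repays almost all of the information lost by folding.

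Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. Section II gives the model. Section III analyzes the capacity region, Section IV compares the scenarios, and Section V concludes. The proofs are in the appendices.

## II. Multiple-Access System Model

We use the model of [1], which has steady-state binding and no intersymbol interference. There are $m\ge2$ transmitters and $N$ receptors in total (written $nN$ in [1]). The dissociation constant is $K=\kappa/\gamma>0$. Transmitter $i$ produces a concentration $X_i$ subject to
$$0\le X_i\le A_i,\qquad \mathbb E X_i\le B_i, \tag{1}$$
where $0<B_i\le A_i$. The environment adds a concentration $a_i\ge0$ of the same molecule. Put
$$Z_i=X_i+a_i,\qquad Z_0=K,\qquad T=\sum_{i=0}^m Z_i .$$

**DLSR Scenario:** All labels share the $N$ receptors. The receiver observes the number $Y_i$ of receptors bound to label $i$ and the number $Y_0$ of free receptors:
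$$P(Y=y\mid X)=N!\prod_{i=0}^m\frac{(Z_i/T)^{y_i}}{y_i!},\qquad \sum_{i=0}^m y_i=N. \tag{2}$$

**DMDR Scenario:** Each user has its own molecule type and $n=N/m$ receptors, where $n$ is an integer. Given the inputs, the outputs are independent, with $Y_i\sim\mathrm{Bin}(n,Z_i/(K+Z_i))$. Blocking adds a term $\sum_{j\ne i}\theta_{ij}Z_j$, with $\theta_{ij}\ge0$, to the denominator.

**SMSR Scenario:** The users send one unlabeled molecule, and the receiver observes only the number of bound receptors.

Table I lists further notation. Note that $K\le T\le\rho K$.

*Table I. Variables used in the analysis.*

| Variable | Definition |
|---|---|
| $t_0$ | $K+\sum_i a_i$ |
| $\rho$ | $(t_0+\sum_i A_i)/K$ |
| $L$ | $1+\log m$ |
| $\ell(x,y)$ | $x\log(x/y)-x+y$ |
| $\mathrm{Poi}(y;\lambda)$ | $e^{-\lambda}\lambda^y/y!$ |

## III. Multiple-Access Capacity Region Analysis

The DLSR capacity region $\mathcal C$ is the closure of the set of $R\in\mathbb R_+^m$ such that
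$$\sum_{i\in S}R_i\le I(X_S;Y\mid X_{S^c},Q)\qquad\text{for all }S\subseteq\{1,\dots,m\}, \tag{3}$$
for some inputs that satisfy (1) and are independent given a time-sharing variable $Q$ [18]. Allowing dependent inputs and omitting $Q$ gives the cut-set region $\mathcal C_{\rm cut}$. It contains $\mathcal C$ and the feedback capacity region [18]. Its largest total rate is the capacity under full cooperation.

We take all inputs and time-sharing variables to be finitely supported. By the usual quantization argument, rounding inputs down, this changes none of the closures or suprema below.

We compare two regions by the total shortfall
$$\operatorname{gap}(\mathcal A,\mathcal B)=\sup_{R\in\mathcal A}\ \inf_{R'\in\mathcal B}\ \sum_{i=1}^m(R_i-R_i')^+ .$$
This quantity satisfies the triangle inequality.

### A. Poisson Representation

For a gain $s>0$, define the single-user Poisson capacity
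$$c_i(s,\beta)=\sup\{I(X;V):\ V\sim\mathrm{Poi}(s(X+a_i)),\ 0\le X\le A_i,\ \mathbb EX\le\beta\}.$$
The *decoupled region* $\mathcal P$ is the closure of the set of $R\in\mathbb R_+^m$ such that
$$R_i\le\mathbb E\,c_i\!\left(\frac{N}{t_0+\sum_j\beta_j},\ \beta_i\right),\qquad i=1,\dots,m, \tag{4}$$
for some finitely supported random vector $\beta$ with $0\le\beta_i\le A_i$ and $\mathbb E\beta_i\le B_i$. The randomness of $\beta$ represents time sharing.

The users in (4) interact through one number, $\sum_j\beta_j$. With peak constraints only, a weighted sum rate over $\mathcal P$ is maximized by a one-dimensional search over this number. For each of its values, the remaining problem is concave.

We first record properties of a single Poisson channel.

**Lemma 1.** *Let $Z\ge0$ be finitely supported, and let $V(s)\sim\mathrm{Poi}(sZ)$ given $Z$. Put*
$$F(s)=I(Z;V(s)),\qquad \xi(s)=s\,\ell\big(Z,\mathbb E[Z\mid V(s)]\big),\qquad \eta(s)=sF'(s).$$
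*Then $F$ is concave, $F(0^+)=0$, and $0\le\eta(s)=\mathbb E\xi(s)\le1$. For every $p\ge1$,*
$$|s\eta'(s)|\le Cp\,\eta(s)^{1-1/p},\qquad \mathbb E\xi(s)^2\le Cp^2\eta(s)^{1-1/p}. \tag{5}$$

The proof is in Appendix A.

Given $X$, let $V_0,\dots,V_m$ be independent Poisson processes with rates $Z_0,\dots,Z_m$. Let $\tau$ be the time of the $N$th arrival overall. Then $Y=(V_i(\tau))_{i=0}^m$ has the law (2). Moreover, $\tau=G/T$, where $G\sim\mathrm{Gamma}(N,1)$ is independent of $(X,Y)$. So the receiver observes parallel Poisson channels for a duration that it does not know.

Let $F_i,\xi_i,\eta_i$ be the quantities of Lemma 1 for $(Z_i,V_i)$, and put
$$J_i=\int_0^\infty\mathbb E\big[\xi_i(s)\mathbf 1\{\tau>s\}\big]\frac{ds}{s}. \tag{6}$$

**Lemma 2.** *For every joint input law and every $S$,*
$$I(X_S;Y\mid X_{S^c})\le\sum_{i\in S}J_i .$$
*If the inputs are independent, then also*
$$I(X_S;Y\mid X_{S^c})\ge\sum_{i\in S}J_i-\tfrac12\log\rho-C .$$

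The proof is in Appendix B.

### B. Capacity Region Outer Bound

**Theorem 1.** *For all parameters of the DLSR scenario,*
$$\operatorname{gap}(\mathcal C,\mathcal P)\le\operatorname{gap}(\mathcal C_{\rm cut},\mathcal P)\le C\log m+\log(1+\log\rho).$$

The proof, in Appendix C, reveals a quantized value of $T$ to the receiver and uses it as the time-sharing variable in (4).

### C. Capacity Region Inner Bounds

**Theorem 2.** *For all parameters of the DLSR scenario,*
$$\operatorname{gap}(\mathcal P,\mathcal C)\le C(\log m)^3\log(m\rho).$$

The proof rests on two lemmas. Fix weights $\mu\in[0,1]^m$. For independent inputs that are all at most $b$, write
$$t=\mathbb ET,\qquad g=\frac Nt,\qquad \Phi=\sum_i\mu_iF_i(g),\qquad \bar\eta=\sum_i\mu_i\eta_i(g),\qquad v=\frac bt+\frac1N. \tag{7}$$
Here $\Phi$ is the weighted rate predicted by averaging the interference, and $\bar\eta$ is its sensitivity to the gain. The number $v$ controls the relative variance of $\tau$.

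Comparison with a geometric law gives $H(V)\le L\,\mathbb EV-\log(1-e^{-L})$ for every nonnegative integer variable $V$. Since $\sum_{i\ge1}\mathbb EV_i(g)\le N$ and each $F_i$ is concave,
$$\bar\eta\le\Phi\le LN+1. \tag{8}$$

**Lemma 3.** *There is an absolute constant $c_0\in(0,1/4]$ such that, for independent inputs,*
$$\Phi-\sum_i\mu_iJ_i\le\begin{cases}C(1+mv),&\text{if }v\le1/4,\\ CL\big(1+(\bar\eta+1)v\big),&\text{if }v\le c_0/L^2.\end{cases}$$

Arbitrary inputs need not have small $v$, since one strong user can change everyone's gain. The next lemma removes this obstacle.

**Lemma 4.** *Suppose $N\ge2L^2/c_0$. Any independent inputs can be replaced by inputs $f_i(X_i)$, with $0\le f_i(x)\le x$, so that $\Phi$ decreases by at most $CL^3\log(m\rho)$ and, for a suitable bound $b$, the new inputs satisfy*
$$v\le c_0/L^2,\qquad(\bar\eta+1)v\le CL .$$

Lemmas 3 and 4 are proved in Appendices D and E, and Theorem 2 in Appendix F.

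When no user is strong and $N$ is not small compared with $m$, we can identify the worst-case gap up to an additive constant.

**Theorem 3.** *Let $v_0=\max_iA_i/t_0+1/N$.*

*(a) If $v_0\le1/4$, then $\operatorname{gap}(\mathcal P,\mathcal C)\le\frac12\log\rho+C(1+mv_0)$.*

*(b) Fix $m$, $K$, $a_i=a>0$ and $A_i=B_i=A\le t_0/(2m^2)$. For all large $N$, we have $v_0\le1/4$, $mv_0\le1$ and*
$$\operatorname{gap}(\mathcal P,\mathcal C)\ge\tfrac12\log\rho-1 .$$

The proof is in Appendix G. Taking $a=K$ in part (b) gives a gap of at least $\frac12\log m-1$.

### D. Total Capacity, Feedback and Cooperation

From now on, $\Delta=C(\log m)^3\log(m\rho)$, with $C$ large enough that $\Delta$ bounds the gaps in Theorems 1 and 2. The triangle inequality gives the following.

**Corollary 1.** *We have $\operatorname{gap}(\mathcal C_{\rm cut},\mathcal C)\le2\Delta$. In particular, feedback enlarges the DLSR region by at most $2\Delta$ in total, and full cooperation raises the total capacity by at most $2\Delta$.*

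Let $C_{\rm total}$ be the largest total rate in $\mathcal C$. Let $C_{\rm Poi}(n)$ be the capacity of the Poisson channel with mean count at most $n$, no peak constraint and no dark current.

**Corollary 2.** *For identical users with parameters $A,B,a$,*
$$\left|C_{\rm total}-m\sup_\beta\mathbb E\,c_1\!\left(\frac{N}{K+m(a+\beta)},\beta\right)\right|\le\Delta, \tag{9}$$
*where $\beta\in[0,A]$ is a scalar random variable with $\mathbb E\beta\le B$. If $a=0$, the parameters $A,B,K$ are fixed, $m\to\infty$ and $N/m\to n\in(0,\infty)$, then*
$$C_{\rm total}/m\longrightarrow C_{\rm Poi}(n).$$

The proof is in Appendix H.

## IV. Comparison of the Scenarios

Without blocking, the DMDR capacity region is a box $\mathcal D=\prod_i[0,D_i]$, where $D_i$ is the capacity of the $i$th binomial channel under (1).

**Theorem 4.** *Let $n=N/m$ be an integer.*

*(a) If $\frac1m\sum_i(a_i+B_i)\le K$, then $\operatorname{gap}(\mathcal D,\mathcal C)\le\Delta+1$.*

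*(b) There is an absolute constant $n_0$ such that the same bound holds, for all peak and average constraints, whenever all $a_i=0$ and $n\ge n_0$.*

*(c) Let $n=1$, $a_i=0$, $A_i=A$ and $B_i=A/2$, with $A/K$ a sufficiently large constant. For all large $m$, the total capacity of unblocked DMDR exceeds that of DLSR by at least $0.004\,m$.*

The proof is in Appendix I.

For identical users without noise, Corollary 2 also measures the advantage of labeling. The limiting rate per user is $C_{\rm Poi}(n)$ for every $A>0$, whereas $D_i\to0$ as $A\to0$. Hence the ratio of the limiting rates is unbounded for weak signals.

The other cases are simpler. The total capacity of SMSR is at most $\log(N+1)$. If DMDR has blocking coefficients $\theta_{ij}\ge\theta$ for some $\theta\in(0,1]$, its binding probabilities sum to at most $1/\theta$. The entropy bound used for (8) then limits its total capacity to $Ln/\theta+1$. So, for fixed $n$ and $\theta$, both systems carry $O(\log m)$ in total, while labeled access in the setting of Corollary 2 carries a total rate linear in $m$.

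## V. Conclusion

We approximated the capacity region of labeled access by single-user Poisson channels, with a total gap of $O((\log m)^3\log(m\rho))$ for every number of receptors. This bounds the value of feedback and cooperation. It also gives conditions under which sharing receptors is, up to the gap, at least as good as dividing them, and an example in which it is worse. We have not evaluated the constants $C$ and $n_0$, and we do not know whether the factor $(\log m)^3$ is needed.

## Appendix A: Proof of Lemma 1

Assume that $Z$ is not identically zero, since otherwise all the quantities vanish. Put $\phi_y(s)=\mathbb E[Z^ye^{-sZ}]$. Then
$$P(V=y)=\frac{s^y\phi_y}{y!},\qquad \mathbb E[Z\mid V=y]=\frac{\phi_{y+1}}{\phi_y},\qquad\phi_y'=-\phi_{y+1}.$$
The identity of [15], [16] states that $F'(s)=\mathbb E\,\ell(Z,\mathbb E[Z\mid V(s)])$. Thus $\eta=\mathbb E\xi\ge0$ and
$$F'(s)=\mathbb E[Z\log Z]-\sum_y\frac{s^y}{y!}\phi_{y+1}\log\frac{\phi_{y+1}}{\phi_y}.$$
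Finite support permits termwise differentiation, which gives
$$-F''(s)=\sum_y\frac{s^y}{y!}\,\ell\!\left(\phi_{y+2},\frac{\phi_{y+1}^2}{\phi_y}\right).$$
With $\lambda=sZ$ and $w=\mathbb E[\lambda\mid V]$, this reads
$$-s^2F''(s)=\mathbb E\,\ell\big(\mathbb E[\lambda^2\mid V],w^2\big)\ge0. \tag{10}$$
So $F$ is concave. Also $F(s)\le H(V(s))\to0$ as $s\to0$.

The conditional mean minimizes the expected loss $\ell$. Therefore
$$\eta\le\mathbb E\,\ell(\lambda,V+1)=1+\mathbb E\Big[\lambda\log\frac{\lambda}{V+1}\Big]\le1,$$
by Jensen's inequality and $\mathbb E[\lambda/(V+1)\mid\lambda]=1-e^{-\lambda}$.

For $x\ge0$ we have
$$\ell(1+(x-1)^2,1)\le C(\sqrt x-1)^2\ell(x,1),\qquad\ell(x,1)\le C(\sqrt x-1)^2(1+\log^+x). \tag{11}$$
Indeed, in each inequality the ratio of the two sides is continuous for $x\ne1$ and has finite limits at $1$ and $\infty$.

Put $U=(\sqrt\lambda-\sqrt w)^2$. In (10), write $\mathbb E[\lambda^2\mid V]=\mathbb E[w^2+(\lambda-w)^2\mid V]$. Convexity and homogeneity of $\ell$, together with (11), give
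$$s^2|F''|\le C\,\mathbb E[U\xi],\qquad\xi\le CU\big(1+\log^+(\lambda/w)\big). \tag{12}$$

Let $U_0=(\sqrt\lambda-\sqrt V)^2$. The Poisson Chernoff bounds and $\ell(y,\lambda)\ge(\sqrt y-\sqrt\lambda)^2$ give $P(U_0>u)\le2e^{-u}$. By convexity, $(\sqrt w-\sqrt V)^2\le\mathbb E[U_0\mid V]$. Hence $U\le2U_0+2\mathbb E[U_0\mid V]$ and $\|U\|_p\le Cp$.

Since $\mathbb E[\lambda/w]=1$, we also have $P(\log^+(\lambda/w)>u)\le e^{-u}$. Then (12) and the Cauchy–Schwarz inequality give $\|\xi\|_p\le Cp^2$.

Finally, for any $W\ge0$, Hölder's inequality gives
$$\mathbb E[\xi W]\le\eta^{1-1/p}\big(\mathbb E[\xi W^p]\big)^{1/p}\le\eta^{1-1/p}\|\xi\|_2^{1/p}\|W\|_{2p}.$$
Taking $W=\xi$ proves the second bound in (5). Taking $W=U$, and using $s\eta'=\eta+s^2F''$ and $\eta\le1$, proves the first. ∎

## Appendix B: Proof of Lemma 2

The conditional density of $(Y,\tau)$ at $(y,s)$ is
$$Ns^{N-1}\prod_{i=0}^m\frac{Z_i^{y_i}e^{-sZ_i}}{y_i!}.$$
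Average it over $X_S$, using the product of the marginal laws. The result is a probability density that depends only on $X_{S^c}$. Using it as the reference output law gives
$$I(X_S;Y,\tau\mid X_{S^c})\le\sum_{i\in S}\mathbb E\Lambda_i(\tau),\qquad\Lambda_i(s)=\log\frac{Z_i^{V_i(s)}e^{-sZ_i}}{\phi_{i,V_i(s)}(s)}, \tag{13}$$
where $\phi_{i,y}(s)=\mathbb E[Z_i^ye^{-sZ_i}]$. For independent inputs the reference is the true conditional law, so equality holds.

Write $\hat Z_i(s)=\mathbb E[Z_i\mid V_i(s)]$. The process $\Lambda_i$ starts at zero and has drift $\hat Z_i-Z_i$ between arrivals. At rate $Z_i$, it jumps by $\log(Z_i/\hat Z_i(s^-))$. Thus, given $X$,
$$\Lambda_i(s)-\int_0^s\ell(Z_i,\hat Z_i(u))\,du$$
is a martingale. Finite support makes the jump at time $s$ of size $O(1+s)$, and $\tau$ has all moments, so optional stopping applies. It gives $\mathbb E\Lambda_i(\tau)=J_i$, which proves the upper bound.

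For independent inputs, the chain rule now gives
$$I(X_S;Y\mid X_{S^c})\ge\sum_{i\in S}J_i-I(X;\tau\mid Y).$$
Put $\Theta=\sqrt{K\tau}$. Given $X$, both $K\tau$ and $Y_0$ have mean $\nu=NK/T$. Their variances are $\nu K/T$ and $\nu(1-K/T)$. Since $(\sqrt x-\sqrt\nu)^2\le(x-\nu)^2/\nu$, we get
$$\mathbb E(\Theta-\sqrt{Y_0})^2\le2 .$$
Hence the differential entropy satisfies $h(\Theta\mid Y)\le\frac12\log(4\pi e)$.

On the other hand, $\Theta=\sqrt{K/T}\sqrt G$. The density $2r^{2N-1}e^{-r^2}/\Gamma(N)$ of $\sqrt G$ is bounded by an absolute constant, by Stirling's formula. So $h(\Theta\mid X,Y)\ge-\frac12\log\rho-C$. Subtracting gives $I(X;\tau\mid Y)\le\frac12\log\rho+C$. ∎

## Appendix C: Proof of Theorem 1

Fix a joint input law satisfying (1), and put $\delta=m^{-2}$. We first prove that if $N\le sT\le e^\delta N$ almost surely for a constant $s$, then
$$I(X_S;Y\mid X_{S^c})\le\sum_{i\in S}F_i(s)+C\log m. \tag{14}$$
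The proof of (14) does not use the average constraints.

**Case $N>m^2$.** We have $\mathbb E(G/N)^m=\prod_{j<m}(1+j/N)\le e$. Since $\tau\le sG/N$, it follows that $P(\tau>u)\le e(s/u)^m$. By (6), the Cauchy–Schwarz inequality and (5) with $p=1$,
$$J_i\le F_i(s)+C\int_s^\infty(s/u)^{m/2}\frac{du}u\le F_i(s)+\frac Cm .$$
Lemma 2 gives (14).

**Case $N\le m^2$.** Now $0\le sT-N\le2$. Let $M_i$ be the mixture of the law of $V_i(s)$, with weight $1-1/m$, and the uniform law on $\{0,\dots,N\}$, with weight $1/m$. Put
$$d_i(y)=\log\frac{\mathrm{Poi}(y;sZ_i)}{M_i(y)} .$$
The law (2) equals $\prod_{i=0}^m\mathrm{Poi}(y_i;sZ_i)/\mathrm{Poi}(N;sT)$. Take as reference the subprobability
$$\prod_{i\in S}M_i(y_i)\prod_{i\in S^c\cup\{0\}}\mathrm{Poi}(y_i;sZ_i).$$
Since $\mathrm{Poi}(N;sT)\ge e^{-2}\,\mathrm{Poi}(N;N)\ge e^{-3}N^{-1/2}$, we obtain
$$I(X_S;Y\mid X_{S^c})\le3+\log m+\sum_{i\in S}\mathbb E\,d_i(Y_i). \tag{15}$$

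Condition on $X$, and put $p_i=Z_i/T$. We use the known bound $(1-p)\mathrm{Bin}(y;N,p)\le\mathrm{Poi}(y;Np)$, valid for all $y$ and $p<1$; see [19]. It gives
$$\mathrm{Poi}(y;sZ_i)\ge e^{-2p_i}\mathrm{Poi}(y;Np_i)\ge(1-\epsilon_i)\mathrm{Bin}(y;N,p_i),\qquad\epsilon_i=\min\{1,3p_i\}.$$
Let $\sigma_i$ be the difference between the first and last expressions. It is a nonnegative measure of mass $\epsilon_i$, and $\sum_y\sigma_i(y)e^{-d_i(y)}\le1$. By Jensen's inequality,
$$-\sum_y\sigma_i(y)d_i(y)\le\epsilon_i\log\frac1{\epsilon_i}\le\epsilon_i\log m+\frac1m .$$
Also $d_i(y)\le\log(m(N+1))$ for $y\le N$. Therefore
$$\mathbb E[d_i(Y_i)\mid X]\le\mathbb E[d_i(V_i(s))\mid X]+\epsilon_i\log\big(m^2(N+1)\big)+\frac1m .$$
Now $\sum_i\epsilon_i\le3$ and $\mathbb E\,d_i(V_i(s))\le F_i(s)-\log(1-1/m)$. Substituting in (15) proves (14).

**General inputs.** Let $Q=\lfloor\delta^{-1}\log(T/K)\rfloor$, so that $H(Q)\le\log(1+m^2\log\rho)$. Given $Q$, inequality (14) applies with $s=Ne^{-\delta Q}/K$.

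Put $\beta_i=\mathbb E[X_i\mid Q]$. The gain $N/(t_0+\sum_j\beta_j)=N/\mathbb E[T\mid Q]$ lies in $[e^{-\delta}s,s]$. Since $\eta_i\le1$, replacing $s$ by this gain lowers each conditional $F_i$ by at most $\delta$.

Let $r_i$ be the right side of (4) for this $\beta$. Then $r\in\mathcal P$, and for every $S$,
$$I(X_S;Y\mid X_{S^c})\le H(Q)+I(X_S;Y\mid X_{S^c},Q)\le\sum_{i\in S}r_i+C\log m+\log(1+\log\rho).$$
For a rate tuple $R$ satisfying the cut-set inequalities of this law, take $S=\{i:R_i>r_i\}$. ∎

## Appendix D: Proof of Lemma 3

Put $W=\log(\tau/g)$ and $k=\lfloor v^{-1/2}\rfloor$. Then $k\ge2$, $k^2\le N$, $k^2b/t\le1$ and $k^{-2}\le4v$.

**Fluctuations of $W$.** We have $\operatorname{Var}T\le bt$. Independence and $e^z\le1+z+z^2$ for $|z|\le1$ give
$$\mathbb E\,e^{\pm k(T/t-1)}\le e,$$
and in particular $\mathbb E(T/t)^k\le e$. The gamma moments satisfy $\mathbb E(G/N)^k\le e$ and $\mathbb E(N/G)^k\le(1-k/N)^{-k}\le e^2$.

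Since $e^{-W}=(T/t)(N/G)$, we get $P(W\le x)\le e^3e^{-k|x|}$ for $x<0$. For $0\le x\le1$, the event $W>x$ implies that $G/N>e^{x/2}$ or $T/t<1-x/3$. Markov's inequality bounds its probability by $2e\cdot e^{-kx/3}$. So the variable $\chi(x)=\mathbf 1\{W>x\}-\mathbf 1\{x<0\}$ satisfies
$$P(\chi(x)\ne0)\le Ce^{-k|x|/3},\qquad x\le1. \tag{16}$$
Its integral has almost nonnegative mean:
$$\int_{-\infty}^1\mathbb E\chi(x)\,dx=\mathbb E\min\{W,1\}\ge1-\mathbb Ee^{-W}=-\frac1{N-1}\ge-2v. \tag{17}$$

**Decomposition of the loss.** Put $\Xi(x)=\sum_i\mu_i\xi_i(ge^x)$ and $f(x)=\mathbb E\Xi(x)$. Then $f(0)=\bar\eta$ and $\Phi=\int_{-\infty}^0f(x)\,dx$. Discarding the nonnegative contribution of $x>1$ in (6),
$$\sum_i\mu_iJ_i-\Phi\ge\int_{-\infty}^1\mathbb E[\Xi(x)\chi(x)]\,dx .$$
Write $\Xi(x)=f(0)+(f(x)-f(0))+(\Xi(x)-f(x))$. Apply (17) to the first term, (16) to the second, and the Cauchy–Schwarz inequality with (16) to the third. This gives
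$$\Phi-\sum_i\mu_iJ_i\le2v\bar\eta+C\int_{-\infty}^1\Big(|f(x)-f(0)|e^{-k|x|/3}+\sqrt{\operatorname{Var}\Xi(x)}\,e^{-k|x|/6}\Big)dx. \tag{18}$$
The pairs $(Z_i,V_i)$ are independent, so $\operatorname{Var}\Xi\le\sum_i\mu_i\mathbb E\xi_i^2$.

**First bound.** With $p=1$, inequality (5) gives $|f'|\le Cm$ and $\operatorname{Var}\Xi\le Cm$. The right side of (18) is then at most $C(mv+\sqrt{mv})\le C(1+mv)$.

**Second bound.** For $0\le u\le1$ we have $u^{1-1/L}\le eu+1/m$, as one sees by separating $u\ge e^{-L}$ from $u<e^{-L}$. Thus (5) with $p=L$ gives
$$|f'|\le C_1L(f+1),\qquad\operatorname{Var}\Xi\le CL^2(f+1),$$
for an absolute constant $C_1$. It follows that
$$f(x)+1\le(\bar\eta+1)e^{C_1L|x|},\qquad|f(x)-f(0)|\le C_1L|x|(\bar\eta+1)e^{C_1L|x|}.$$
Choose $c_0$ so small that $v\le c_0/L^2$ implies $k\ge6C_1L$. Then the right side of (18) is at most
$$CL(\bar\eta+1)v+CL\sqrt{(\bar\eta+1)v}\le CL\big(1+(\bar\eta+1)v\big).\qquad∎$$

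## Appendix E: Proof of Lemma 4

**One fold.** Suppose $X_i<2d$. Folding user $i$ at level $d$ replaces $X_i$ by
$$X_i^*=X_i-dU,\qquad U=\mathbf 1\{X_i\ge d\}.$$
Let $q=P(U=1)$, and mark quantities after the fold with a star. Then $t^*=t-dq$.

At any fixed gain, the old Poisson output is the new output $V^*$ plus a Poisson count that depends only on $U$. Hence
$$F_i(s)\le I(X_i^*,U;V^*,U)=H(U)+I(X_i^*;V^*\mid U)\le H(U)+F_i^*(s).$$
The fold also raises the gain from $g$ to $g^*$. By concavity,
$$\Phi^*\ge\sum_j\mu_jF_j^*(g)+\bar\eta^*(1-g/g^*).$$
Since $1-g/g^*=dq/t$, we obtain
$$\Phi^*-\Phi\ge-H(U)+\bar\eta^*\frac{dq}t. \tag{19}$$

Put $M=8L^3/c_0$. Call the fold *cheap* if
$$(\bar\eta^*+M)\,d\ge Lt. \tag{20}$$
We have $H(U)\le Lq+\log(1+e^{-L})\le Lq+1/m$. By (19), a cheap fold lowers $\Phi$ by at most
$$\frac1m+M\frac{dq}t\le\frac1m+M\log\frac t{t^*}. \tag{21}$$
Any fold lowers $\Phi$ by at most $\log2$.

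**The procedure.** Start with $d=\rho K/2$. Fold users $1,\dots,m$ in turn at level $d$, then halve $d$ and repeat. Stop immediately after performing the first fold that is not cheap. Throughout a round, all inputs are less than $2d$.

Since $\bar\eta^*\le m$ and $t\ge K$, a cheap fold has $d\ge K/(m+M)$. So there are at most $m\log_2(\rho(m+M))$ cheap folds. The mean $t$ decreases and stays in $[K,\rho K]$. Summing (21), the total decrease of $\Phi$ is at most
$$\log_2\big(\rho(m+M)\big)+M\log\rho+\log2\le CL^3\log(m\rho).$$

**The final inputs.** At the last fold, (20) fails. Thus $d<t/2$ and $t^*>t/2$. All inputs are at most $b=2d$, and
$$(\bar\eta^*+M)\frac b{t^*}<4L .$$
Hence the final value of $v$ satisfies $v\le4L/M+1/N\le c_0/L^2$. By (8), it also satisfies
$$(\bar\eta^*+1)v\le4L+\frac{LN+2}N\le CL.\qquad∎$$

## Appendix F: Proof of Theorem 2

Let $r$ satisfy (4) for some $\beta$, and use $Q=\beta$ as the time-sharing variable. For each value of $Q$, choose independent inputs that attain the capacities $c_i$ within an arbitrarily small error. Their mean $t$ is at most $t_0+\sum_j\beta_j$, and each $F_i$ is nondecreasing. So, for fixed $\mu\in[0,1]^m$, the average of $\Phi$ over $Q$ is at least $\mu\cdot r$, up to that error.

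If $N<2L^2/c_0$, then (8) gives $\mu\cdot r\le CL^3$, and (23) below holds with $R=0$.

Otherwise, apply Lemma 4 for each value of $Q$. The inputs only decrease, so (1) still holds. By Lemma 3, the new inputs satisfy
$$\mathbb E_Q\sum_i\mu_iJ_i\ge\mu\cdot r-CL^3\log(m\rho).$$

Order the users so that $\mu_1\ge\dots\ge\mu_m$, and put $\mu_{m+1}=0$ and $S_j=\{1,\dots,j\}$. The corresponding successive-decoding corner $R\in\mathcal C$ of (3) satisfies
$$\mu\cdot R=\sum_j(\mu_j-\mu_{j+1})I(X_{S_j};Y\mid X_{S_j^c},Q)\ge\mathbb E_Q\sum_i\mu_iJ_i-\tfrac12\log\rho-C, \tag{22}$$
by Lemma 2. Thus, for every $\mu\in[0,1]^m$,
$$\min_{R\in\mathcal C}\mu\cdot(r-R)\le CL^3\log(m\rho). \tag{23}$$

The region $\mathcal C$ is compact and convex. By the minimax theorem,
$$\min_{R\in\mathcal C}\sum_i(r_i-R_i)^+=\max_{\mu\in[0,1]^m}\min_{R\in\mathcal C}\mu\cdot(r-R). \tag{24}$$
Since $L\le C\log m$, the theorem follows. ∎

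## Appendix G: Proof of Theorem 3

For (a), repeat Appendix F without folding. Every choice of inputs has $v\le v_0$. The first bound of Lemma 3, together with (22) and (24), gives the claim.

For (b), we use the following result of [20]. Consider a smoothly parametrized regular exponential family with $d$ parameters and positive definite Fisher matrix $\mathsf J$. Restrict the parameter to a compact box in the interior of its domain. The capacity of the channel from the parameter to $N$ independent samples is then
$$\frac d2\log\frac N{2\pi e}+\log\int\sqrt{\det\mathsf J}+o(1).$$

Apply this with $z\in[a,a+A]^m$. One labeled receptor has
$$\det\mathsf J=\frac KT\prod_{i=1}^m\frac1{Tz_i}\le\frac K{t_0^{m+1}}\prod_{i=1}^m\frac1{z_i}.$$
This bounds the cooperative capacity, and hence $C_{\rm total}$.

In (4), choose $\beta_i=A$, so that the gain is $N/(\rho K)$. Each Poisson output is a sufficient statistic for $N$ independent $\mathrm{Poi}(z_i/(\rho K))$ samples, each with Fisher information $1/(\rho Kz_i)$. Subtracting the two expansions gives
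$$\sum_ic_i\Big(\frac N{\rho K},A\Big)-C_{\rm total}\ge\frac12\log\rho-\frac{m+1}2\log\frac{\rho K}{t_0}-o(1).$$
Since $\rho K/t_0\le1+1/(2m)$, the right side exceeds $\frac12\log\rho-1$ for large $N$. The bounds on $v_0$ follow from $v_0\le1/(2m^2)+1/N$. ∎

## Appendix H: Proof of Corollary 2

The function $c_1(s,\cdot)$ is concave. Replacing each $\beta_i$ by $\frac1m\sum_j\beta_j$ keeps the gain and the constraints, and does not lower the total rate in (4). Theorems 1 and 2 then give (9).

Now let $a=0$. Here $\rho=1+mA/K$, so $\Delta=o(m)$. The mean count in (9) is at most $N\beta/(K+m\beta)\le N/m$. Since $C_{\rm Poi}$ is finite and concave, it is continuous on $(0,\infty)$, and $\limsup C_{\rm total}/m\le C_{\rm Poi}(n)$.

Conversely, take any finitely supported intensity $\lambda$ with mean $n'\in(0,n)$. Choose a constant $s$ so large that $X=\lambda/s$ satisfies (1), and put $\beta=n'/s$. The gain $N/(K+m\beta)$ tends to $sn/n'>s$. Thus $\liminf C_{\rm total}/m\ge I(\lambda;\mathrm{Poi}(\lambda))$. Optimize over $\lambda$ and let $n'\uparrow n$. ∎

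## Appendix I: Proof of Theorem 4

For (a) and (b), it suffices to find constants $\beta_i\le B_i$ such that
$$\sum_i(a_i+\beta_i)\le mK,\qquad D_i\le c_i(n/K,\beta_i). \tag{25}$$
Indeed, the gain in (4) is then at least $\frac nK\cdot\frac m{m+1}$. Since $\eta\le1$, each user loses at most $\log(1+1/m)$. So $\operatorname{gap}(\mathcal D,\mathcal P)\le1$, and Theorem 2 applies.

We use the following degradation. Throw a Poisson number of balls, with mean $n\log(1+Z/K)$, uniformly into $n$ bins. The number of occupied bins is $\mathrm{Bin}(n,Z/(K+Z))$. Hence
$$I\Big(Z;\mathrm{Bin}\Big(n,\frac Z{K+Z}\Big)\Big)\le I\Big(Z;\mathrm{Poi}\Big(n\log\Big(1+\frac ZK\Big)\Big)\Big). \tag{26}$$

**Part (a).** Put $U=Z/K$ and $\lambda=n[(1-\theta)\log(1+U)+\theta U]$ for $0\le\theta\le1$. A dot denotes the derivative in $\theta$. Let $V\sim\mathrm{Poi}(\lambda)$, $w=\mathbb E[\lambda\mid V]$ and $\phi_y=\mathbb E[\lambda^ye^{-\lambda}]$. Differentiating
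$$I(Z;V)=\mathbb E[\lambda\log\lambda-\lambda]-\sum_y\frac{\phi_y}{y!}\log\phi_y$$
gives $\dot I=\mathbb E[\dot\lambda\log(\lambda/w)]$. Points with $U=0$ contribute zero.

Given $V$, let $\tilde{\mathbb E}$ denote expectation under the posterior law reweighted by $\lambda/w$. The ratio $\dot\lambda/\lambda$ is nonnegative and increasing in $U$, because $\log(1+U)/U$ is at most one and decreasing. Also $\log(\lambda/w)$ is increasing in $U$. By Chebyshev's association inequality,
$$\mathbb E\Big[\dot\lambda\log\frac\lambda w\,\Big|\,V\Big]=w\,\tilde{\mathbb E}\Big[\frac{\dot\lambda}\lambda\log\frac\lambda w\Big]\ge w\,\tilde{\mathbb E}\Big[\frac{\dot\lambda}\lambda\Big]\,\tilde{\mathbb E}\Big[\log\frac\lambda w\Big]\ge0,$$
since the last factor is a relative entropy. So the right side of (26) is at most $I(Z;\mathrm{Poi}(nZ/K))$. This proves (25) with $\beta_i=B_i$.

**Part (b).** Take $\beta_i=\min\{B_i,K\}$. Suppose first that $B_i\le(e-1)K$. For any admissible $X$, the input $K\log(1+X/K)$ is at most $X$. By Jensen's inequality, its mean is at most $\beta_i$. So (26) gives (25).

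Otherwise $A_i>(e-1)K$ and $\beta_i=K$. Let $\Pi(u,r)$ be the Poisson capacity with peak count $nu$, mean count at most $nr$ and no dark current. For fixed $u$ and $r$ with $u/3\le r\le u$, it is shown in [21] that
$$\Pi(u,r)=\tfrac12\log\frac{2nu}{\pi e}+o(1)\qquad(n\to\infty).$$
If $A_i\le3K$, then (26) and $\log4<e-1$ give, for large $n$,
$$D_i\le\Pi(\log4,\log4)\le\Pi(e-1,1)\le c_i(n/K,K).$$
If $A_i>3K$, we use the unconstrained binomial capacity $\frac12\log\frac{\pi n}{2e}+o(1)$ from [4]. Since $\pi^2<12$, for large $n$,
$$D_i\le\Pi(3,1)\le c_i(n/K,K).$$
Neither threshold on $n$ depends on any other parameter. This proves (b).

**Part (c).** We bound $C_{\rm Poi}(1)$ using the reference law of [22],
$$q(y)=\frac{z^ye^{y\psi(y)-y}}{\Sigma\,y!},\qquad z=\frac34 .$$
Here $\psi$ is the digamma function, $0\psi(0)=0$, and $\Sigma$ is the normalizing constant.

For $V\sim\mathrm{Poi}(\lambda)$, the function $\mathbb E\psi(V+1)-\log\lambda$ has derivative $-e^{-\lambda}/\lambda$ and tends to zero at infinity. Hence $\mathbb E[V\psi(V)]=\lambda\,\mathbb E\psi(V+1)\ge\lambda\log\lambda$, and
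$$D(\mathrm{Poi}(\lambda)\,\|\,q)\le\log\Sigma+\lambda\log(1/z).$$
From $\psi(y)\le\log y-1/(2y)$ and $y!\ge\sqrt{2\pi y}\,(y/e)^y$,
$$\Sigma\le1+\frac1{\sqrt{2\pi e}}\Big(z+\frac{z^2}{\sqrt2}+\frac{z^3}{\sqrt3}+\frac{z^4}{2(1-z)}\Big)<1.49 .$$
Therefore $C_{\rm Poi}(1)\le\log(\Sigma/z)<\log1.99$. By Corollary 2, $C_{\rm total}\le m\log1.99$ for large $m$.

In DMDR, let each input be uniform on $\{0,A\}$. Each user then has a Z-channel whose mutual information tends to $\log2$ as $A/K\to\infty$. Fix $A/K$ so that $D_i\ge\log1.999$. The two total capacities differ by at least $m\log(1.999/1.99)>0.004\,m$. ∎
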